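# SMALL JUMPS AND MINIMAX ESTIMATION OF THE STATIONARY DENSITY FOR A CLASS OF PIECEWISE-DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujii (2013) estimated the stationary density of a piecewise-deterministic Markov process with positive drift and downward jumps by counting level crossings, and proved uniform consistency when the mean jump rate is finite. We ask how well the density can be estimated, uniformly on a compact interval, when there is no bound on the rate of small jumps. The jump kernel inside the interval is assumed to be dominated by a given envelope with bounded crossing rates. The density and the second moment of a return time are assumed to be bounded, and no smoothness is required. For every such class we show that the minimax risk at time $T$ is, up to constants independent of the envelope and of $T$, the sum of $T^{-1/2}$ and a truncated majorizing-measure integral. A penalized count of crossings attains this risk. For state-independent envelopes, a single estimator is rate optimal, and the rate is $T^{-1/2}$ if and only if a Fernique-type integral converges. If such an envelope has infinite mass, the unpenalized estimator has infinite maximal risk for all large $T$.

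*Keywords:* Piecewise-deterministic Markov process; local time; stationary density; minimax risk; majorizing measure; small jumps

2020 Mathematics Subject Classification: Primary 62G20; 62M05. Secondary 60J55

## 1. Introduction

Consider a stationary Markov process on the line which rises at a known speed $\mu(x)>0$ and falls by jumps. If the jumps have intensity $\lambda(x)$ and size distribution $J(x,\mathrm dz)$, this is a piecewise-deterministic Markov process (PDMP) of the kind used to model insurance reserves and seismic stress. By the Rice formula of Borovkov and Last (2008), a level $x$ is crossed upwards at the mean rate $\mu(x)f(x)$, where $f$ is the stationary density. Counting crossings during $[0,T]$ therefore gives an unbiased estimator of $f(x)$, the local-time estimator (LTE). Fujii (2013), extending Fujii and Nishiyama (2012), proved that the LTE is uniformly consistent provided that

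$$\int\lambda(x)f(x)\,\mathrm dx<\infty .$$

This condition counts all jumps, however small. The accuracy of the LTE at one level depends only on the jumps that cross that level, and a very small jump seldom does. Our question is whether small jumps are equally harmless for uniform estimation and, if they are not, what the best possible accuracy is.

We work with the supremum norm on a compact interval. We assume that the jump kernel inside the interval is dominated by an envelope with bounded crossing rates, and that $f$ and the second moment of a return time are bounded. The answer is easiest to state when the envelope is a measure $\Pi(\mathrm dz)$ with $\int z\,\Pi(\mathrm dz)<\infty$ which does not depend on the state. The LTE then has error $O(T^{-1/2})$ at each level. However, if $\Pi$ has infinite mass, its maximal uniform risk is infinite for all large $T$ (Theorem 1). Some estimator attains the uniform rate $T^{-1/2}$ if and only if

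$$\int_0^{1/2}\Bigl(\int_{(0,h)}z\,\Pi(\mathrm dz)\Bigr)^{1/2}\frac{\mathrm dh}{h\sqrt{\log(1/h)}}<\infty. \tag{1}$$

Whether or not (1) holds, the optimal rate is attained by counting only the jumps across $x$ of size at least $h$, subtracting $10\log(1/h)$, and maximizing over a grid of values of $h$ (Corollary 2).

Our main result, Theorem 3, determines the minimax risk up to constant factors for an arbitrary state-dependent envelope and every $T\ge1$. The length of a jump is then replaced by the mass which a probability measure $m$ gives to the interval jumped over. Each $m$ yields both an estimator and a prior distribution for a lower bound, and a fixed-point argument shows that the best upper and lower bounds agree. The lower bound uses only PDMPs of bounded intensity, to each of which Fujii's theorem applies. The upper bound also covers processes with infinitely many jumps in finite time. We do not obtain sharp constants, and in the state-dependent case the best $m$ depends on the envelope.

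Let us describe the closest earlier work. For scalar diffusions, van der Vaart and van Zanten (2005) gave necessary and sufficient conditions for uniform central limit theorems, with applications to the LTE. For mixing Markov processes with jumps, Dexheimer, Strauch and Trottner (2020) obtained the uniform upper bound $(\log T/T)^{1/2}$ in dimension one. They assume Hölder smoothness and bounded transition densities, and the latter assumption excludes our PDMPs. Integrals like (1) govern the continuity of Gaussian processes (Fernique (1975), Talagrand (1987)) and of local times of Lévy processes (Barlow (1988)). Here (1) plays a different role, since the local time can be unbounded when (1) holds. For independent observations, Cohen and Kontorovich (2022) and Cohen, Kontorovich and Weiss (2024) studied the uniform estimation of many small probabilities, and Bartl and Mendelson (2025) used generic chaining to construct uniform mean estimators that improve on the empirical mean. We are not aware of an earlier determination of the uniform minimax risk for the processes considered here.

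Several tools in the proofs are borrowed. The moment bounds are versions of Kac's formula (Fitzsimmons and Pitman (1999)). The lower bound uses the second-moment method for mixtures (Ingster and Suslina (2003)), with a signal spread over many scales as in Arias-Castro et al. (2008). The use of an equalizing measure to connect two variational problems comes from the theory of majorizing measures; see Bednorz (2015) and Borst et al. (2020).

## 2. Model and assumptions

Let $\mu$ be a known continuous function with $\inf\mu>0$ whose flow does not explode. We consider càdlàg strong Markov processes of the form

$$X_t=X_0+\int_0^t\mu(X_s)\,\mathrm ds-\sum_{0<s\le t}Z_s,\qquad Z_s=X_{s-}-X_s\ge0, \tag{2}$$

where the sum is finite and the point process of jumps has compensator $\kappa(X_{t-},\mathrm dz)\,\mathrm dt$. A PDMP has $\kappa(y,\mathrm dz)=\lambda(y)J(y,\mathrm dz)$, but we also allow $\kappa(y,\cdot)$ to have infinite mass. We write $\mathbb P_x$ for the law of the process started at $x$ and $\theta_t$ for the shift. The path is observed on $[0,T]$, $T\ge1$, under a law $\mathbb P$ for which it is stationary and ergodic.

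We describe a jump by its starting level $y=X_{t-}$ and its size $z=Z_t>0$, and we always write $w=y-z$ for its landing level. For a set $S$ of jumps, let

$$\Phi_T(S)=\#\{0<t\le T:(X_{t-},Z_t)\in S\},\qquad Q(S)=\mathbb E\,\Phi_1(S).$$

After an affine change of scale, the interval of estimation is $I=[0,1]$. Put $\mu_0=\min_I\mu$, $\mu_1=\max_I\mu$, and $\|h\|_I=\sup_I|h|$. The sets of jumps that cross the level $x$, that cross some level of $I$, and that lie inside $I$ are, respectively,

$$A_x=\{w\le x<y\},\qquad \mathcal E=\{y>0,\ w\le1\},\qquad \mathcal I=\{0<w<y\le1\}.$$

Thus $\mathcal I=\mathcal E\setminus(A_0\cup A_1)$.

Fix a constant $L\ge4+16/\mu_0^2$. An *envelope* is a measure $M(\mathrm dy,\mathrm dz)=\bar\kappa(y,\mathrm dz)\,\mathrm dy$ on $\mathcal I$ such that

$$\sup_{x\in I}M(A_x)\le L. \tag{3}$$

Its total mass may be infinite. For example, if $\Pi$ is a measure on $(0,1)$ with $\int z\,\Pi(\mathrm dz)\le L$, then the restriction $M_\Pi$ of $\Pi(\mathrm dz)\,\mathrm dy$ to $\mathcal I$ is an envelope.

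Let $H_x=\inf\{t\ge0:X_t=x\}$, and let $\tau=H_1+H_0\circ\theta_{H_1}$ be the time of the first visit to $0$ after a visit to $1$. We denote by $\mathcal P(M)$ the class of stationary ergodic processes (2) that satisfy the following conditions.

- **(A1)** $\kappa(y,\mathrm dz)\,\mathrm dy\le M$ on $\mathcal I$.
- **(A2)** The stationary density $f$, in the version (5) below, satisfies $\|f\|_I\le L$.
- **(A3)** $\mathbb P(H_0<\infty)=1$ and $\mathbb E_0\tau^2\le L$.

No envelope is imposed on the jumps outside $\mathcal I$. Let $\mathcal P_0(M)$ consist of those members of $\mathcal P(M)$ which are PDMPs in the sense of Fujii (2013, Section 2) and have a bounded intensity $\lambda$. The bound may depend on the process. The minimax risk is

$$R_T(M)=\inf_{\hat f}\ \sup_{\mathcal P(M)}\mathbb E\|\hat f-f\|_I,$$

where the infimum is over all jointly measurable estimators based on $(X_t)_{t\le T}$. We define $R_T^0(M)$ in the same way with $\mathcal P_0(M)$ in place of $\mathcal P(M)$. Probability spaces are completed, so the suprema over $I$ are measurable.

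Throughout, $c$ and $C$ are positive constants that depend only on $\mu_0$, $\mu_1$, and $L$. The symbol $\asymp$ denotes equality up to such constants.

## 3. Local time and crossing counts

In this section we collect the auxiliary results on crossing counts. We take the representation (8) of Fujii (2013) as the definition of the local time.

**Definition 1.** The local time and the LTE are

$$\Lambda_T(x)=\frac{\mathbf 1_{\{X_T>x\}}-\mathbf 1_{\{X_0>x\}}+\Phi_T(A_x)}{\mu(x)},\qquad f_T^\circ(x)=\frac{\Lambda_T(x)}T .$$

For continuous $h$ with compact support, apply the change-of-variables formula for paths of bounded variation to a primitive of $h/\mu$. This gives the pathwise identity

$$\int_0^Th(X_t)\,\mathrm dt=\int h(x)\Lambda_T(x)\,\mathrm dx, \tag{4}$$

which extends to all Borel $h\ge0$. Taking expectations shows that a stationary density exists, and that

$$f(x)=\frac{Q(A_x)}{\mu(x)},\qquad Q(\mathrm dy,\mathrm dz)=f(y)\kappa(y,\mathrm dz)\,\mathrm dy. \tag{5}$$

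Now let $X\in\mathcal P(M)$. The times $\sigma_0=H_0$ and $\sigma_j=\sigma_{j-1}+\tau\circ\theta_{\sigma_{j-1}}$ cut the path into an initial piece and independent, identically distributed cycles. Since $X$ rises through $I$ at speed at most $\mu_1$, each cycle lasts at least $1/\mu_1$. Put

$$a=\mathbb E_0\tau\in[1/\mu_1,\sqrt L],\qquad q(S)=\mathbb E_0\Phi_\tau(S).$$

Comparing the ergodic theorem with the law of large numbers for cycles gives $q=aQ$. Applied to the time average of $H_0\circ\theta_t$, the same comparison gives $\mathbb EH_0\le\mathbb E_0\tau^2/(2a)\le C$. By (5), (A1), and (A2),

$$q(A_x)\le L_1:=\mu_1L^{3/2}\quad(x\in I),\qquad q\le L^{3/2}M\quad\text{on }\mathcal I. \tag{6}$$

Let $\eta=\#\{j\ge1:\sigma_j\le T\}$ and $n=\lceil(1+\mu_1)T\rceil+2$, so that $\eta+2\le n$ and $T\le n\le CT$. We have

$$|a\eta-T|\le H_0+a+\max_{j\le n}|\sigma_j-\sigma_0-ja|,$$

and so Doob's inequality gives

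$$\mathbb E|a\eta-T|\le C\sqrt T. \tag{7}$$

For sets with $q(S)<\infty$, we centre the counts by

$$\Delta(S)=\Phi_T(S)-\eta\,q(S).$$

This quantity is additive in $S$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

**Lemma 1.** *Let $S\subset\mathcal E$.*

(a) *If $q(S)\le L_1$ and $p\ge2$, then $\|\Delta(S)\|_p\le C(\sqrt{pnq(S)}+p)$.*

(b) *If $q(S)\le1$, then $\mathbb E(3/2)^{\Phi_T(S)}\le\frac32\,\mathrm e^{nq(S)}$.*

*Proof.* Write $N=\Phi_\tau(S)$ and $q=q(S)$. We first show that

$$\mathbb E_x\binom Nj\le q^j\qquad\text{for all }x\le1,\ j\ge1. \tag{8}$$

The process cannot pass a level upwards without hitting it. Hence, for $x\in I$, a path started at $0$ satisfies $\tau=H_x+\tau\circ\theta_{H_x}$, and so $\mathbb E_xN\le q$. A path started at $x<0$ makes no jump in $\mathcal E$ before $H_0$, so the same bound holds for such $x$.

Let $t_1<t_2<\cdots$ be the times of the jumps in $S$ up to $\tau$. Since $\tau\le t+\tau\circ\theta_t$ for every $t$,

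$$\binom N{j+1}=\sum_{i=1}^N\binom{N-i}j\le\sum_{i\ge1}\mathbf 1_{\{t_i\le\tau\}}\binom Nj\circ\theta_{t_i}.$$

As $X_{t_i}\le1$, the strong Markov property and induction prove (8).

The number of surjections from $j$ points onto $i$ points is at most $j!\binom{j-1}{i-1}$. Therefore (8) implies that, for $x\le1$,

$$\mathbb E_xN^j\le j!\,q(1+q)^{j-1},\qquad \mathbb E_x(3/2)^N\le(1-q/2)^{-1}\le\mathrm e^q\quad\text{if }q\le1. \tag{9}$$

Let $\phi_0$ be the number of jumps in $S$ during the initial piece, and let $\phi_j$ be their number during the $j$th cycle. If $\rho=\inf\{t:X_t\le1\}$, then $\phi_0\le1+N\circ\theta_\rho$, so (9) also controls $\phi_0$. Moreover,

$$\sum_{j=1}^\eta\phi_j\le\Phi_T(S)\le\phi_0+\sum_{j=1}^{\eta+1}\phi_j .$$

The $\phi_j$ are independent and $\eta+2\le n$, which proves (b).

The last display also gives

$$|\Delta(S)|\le\phi_0+q+\max_{j\le n}\Bigl|\sum_{i=1}^j(\phi_i-q)\Bigr|.$$

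By (9), $\|\phi_0\|_p\le Cp$. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart (2013, Theorems 2.10 and 2.3)). If independent variables satisfy $\sum_i\mathbb E|Y_i|^j\le\frac12j!\,vb^{j-2}$ for all $j\ge2$, then their centred sum has $L^p$ norm at most an absolute constant times $\sqrt{pv}+pb$. By (9), this applies to $\phi_1,\dots,\phi_n$ with $b=1+L_1$ and $v=2nqb$. Doob's inequality now proves (a). ∎

We call a family of sets a *chain* if it is totally ordered by inclusion.

**Lemma 2.** *Let $\mathcal S$ be a countable chain of subsets of $\mathcal E$ with $q(S)\le\min(d,L_1)$ for all $S\in\mathcal S$, where $d>0$. Then, for $p\ge4$,*

$$\Bigl\|\sup_{S\in\mathcal S}|\Delta(S)|\Bigr\|_p\le C\bigl(\sqrt{pnd}+p\bigr).$$

*Proof.* By monotone convergence we may assume that $\mathcal S$ is finite. Let $l\ge0$ be the least integer with $nd2^{-l}\le p$. Consider the nested partitions of $[0,d]$ into $2^j$ intervals of equal length, $0\le j\le l$. For $S\in\mathcal S$, let $S_j$ be the smallest member of $\mathcal S$ whose $q$-measure lies in the same interval of the $j$th partition as $q(S)$. Let $S^+$ be the largest such member for $j=l$.

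Then $S_0\subset\cdots\subset S_l\subset S\subset S^+$ and $nq(S^+\setminus S_l)\le p$. Since $\Phi_T$ and $q$ are nonnegative measures,

$$|\Delta(S)|\le|\Delta(S_0)|+\sum_{j=1}^l|\Delta(S_j\setminus S_{j-1})|+|\Delta(S^+\setminus S_l)|+p .$$

The set $S_0$ does not depend on $S$. For $1\le j\le l$ there are at most $2^j$ different sets $S_j\setminus S_{j-1}$. Each has $q$-measure at most $d2^{1-j}$, and $p<nd2^{1-j}$. By Lemma 1(a), the maximum over $S$ of the $j$th summand has $L^p$ norm at most

$$C2^{j/p}\sqrt{pnd2^{-j}}\le C2^{-j/4}\sqrt{pnd}.$$

The term with $S^+$ satisfies the same bound with $j=l$ if $l\ge1$, and has norm at most $Cp$ if $l=0$. Summation completes the proof. ∎

We next introduce a way of measuring how small a jump is.

**Definition 2.** Let $m$ be a probability measure on $I$. The *depth* of a jump is

$$D=-\log m([w,y])\in[0,\infty]\quad\text{on }\mathcal I,\qquad D=0\quad\text{on }\mathcal E\setminus\mathcal I .$$

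We put $B_0=\{D\le1\}$, $B_k=\{2^{k-1}<D\le2^k\}$ for $k\ge1$, and $B_\infty=\{D=\infty\}$.

If $m$ is Lebesgue measure, a jump inside $I$ has depth $\log(1/z)$.

**Lemma 3.** *Let $u\ge1$ and $B\subset\{D\le u\}$. There are at most $5\mathrm e^u$ chains such that each set $A_x\cap B$, $x\in I$, is a disjoint union of two sets taken from these chains. For every $d>0$, the bound of Lemma 2 holds for the members of any one of these chains with $q(S)\le d$.*

*Proof.* Form a grid from $0$, $1$, and the quantiles $\min\{t:m([0,t])\ge i\mathrm e^{-u}\}$, $1\le i\le\mathrm e^u$. If a jump has depth at most $u$, then $[w,y]$ contains a grid point. Hence, for consecutive grid points $s<t$ and $s\le x<t$,

$$A_x\cap B=\bigl(B\cap\{w\le s,\ y>x\}\bigr)\cup\bigl(B\cap\{s<w\le x,\ y\ge t\}\bigr).$$

The two sets are disjoint. The first decreases with $x$ and the second increases. Adding the chain $\{\varnothing,A_1\cap B\}$, we obtain at most $2(\mathrm e^u+1)+1\le5\mathrm e^u$ chains.

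By (6), the union of each chain has $q$-measure at most $L_1$. Consequently $\Delta$ is almost surely right continuous in $x$ along each chain. The condition $q(S)\le d$ restricts $x$ to an interval, so the supremum can be taken over a countable subchain. ∎

The lower bounds will use the following *test processes*. Put $\gamma_0=\min\{1,\mu_0/(2L)\}$. Let $\beta\le\gamma_0\bar\kappa$ be a kernel on $\mathcal I$ whose total mass is bounded in $y$, and let $r\in[1,2]$. The test process makes jumps in $\mathcal I$ according to $\beta$, jumps from each $y>1$ to $0$ at rate $r$, and makes no other jumps. Define

$$\mathcal Kh(x)=\int_{A_x}\frac{h(y)}{\mu(y)}\,\beta(y,\mathrm dz)\,\mathrm dy,\qquad g=\sum_{i\ge0}\mathcal K^i1 .$$

By (3), the positive operator $\mathcal K$ has norm at most $\frac12$ on the bounded functions on $I$. Thus $1\le g\le2$. Also $g(1)=1$.

**Lemma 4.** *The test process has a stationary version in $\mathcal P_0(M)$, and $\mu f=g/a$ on $I$. For every Borel function $\psi\ge0$ and every $j\ge1$,*

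$$\mathbb E_0\Bigl(\int_0^{H_1}\psi(X_t)\,\mathrm dt\Bigr)^j\le j!\,\Bigl(\frac2{\mu_0}\int_I\psi(y)\,\mathrm dy\Bigr)^j. \tag{10}$$

*Proof.* The function $G_t(x)=1+\mathbb E_0\Phi_{t\wedge H_1}(A_x)$ is bounded, because the intensity is bounded. It dominates $\mu(x)\mathbb E_0\Lambda_{t\wedge H_1}(x)$. The compensation formula and (4) give $G_t\le1+\mathcal KG_t$, and hence $G_t\le2$.

By (4) again, $\mathbb E_0H_1\le2/\mu_0$. Repeating the calculation at time $H_1$ shows that $G_\infty=1+\mathcal KG_\infty$, so $G_\infty=g$. This proves (10) for $j=1$. The same bound holds from any starting point $y\in I$, since a path from $0$ hits $y$ no later than $1$. Writing the $j$th power as $j!$ times an integral over ordered times and using the Markov property gives (10) in general.

A cycle consists of the passage from $0$ to $1$, followed by an exponential time of rate $r$. Hence $a\ge\frac12$ and $\mathbb E_0\tau^2\le16/\mu_0^2+4\le L$. The process is regenerative with a finite mean cycle length, so it has a stationary ergodic version which hits $0$. The last jump of a cycle belongs to every $A_x$, $x\in I$. Therefore $q(A_x)=g(x)$ and $f=g/(a\mu)\le4/\mu_0\le L$. ∎

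A stationary test process satisfies $\mathbb P(X_0>1)=1/(ra)\ge c$. Given this event, the time since the last passage of $1$ and the time until the next jump are independent exponential variables of rate $r$. The observed path is then a fixed function of these two variables and of the next $n$ cycles. We call the experiment consisting of these $n+2$ independent observations the *cycle experiment*. A lower bound for the risk in the cycle experiment is, up to a factor $c$, a lower bound for $R_T^0(M)$.

## 4. Results

We begin with the behaviour of the LTE.

**Theorem 1.** (i) *For every envelope $M$ and every process in $\mathcal P(M)$,*

$$\sup_{x\in I}\mathbb E|f_T^\circ(x)-f(x)|\le CT^{-1/2}.$$

(ii) *Suppose that $\int z\,\Pi(\mathrm dz)\le L$ and that $\Pi$ has infinite mass. Then, for all $T\ge C$,*

$$\sup_{\mathcal P_0(M_\Pi)}\mathbb E\|f_T^\circ-f\|_I=\infty .$$

*Moreover, if a process satisfies* (A3) *and $\kappa(y,\mathrm dz)\ge\gamma\Pi(\mathrm dz)$ on $\mathcal I$ for some $\gamma>0$, then $\Lambda_T$ is almost surely essentially unbounded on $I$ on the event $\{\sigma_1\le T\}$.*

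*Proof.* We have

$$T\mu(x)|f_T^\circ(x)-f(x)|\le1+|\Delta(A_x)|+|a\eta-T|\,\mu(x)f(x).$$

Thus (i) follows from Lemma 1(a) and (7).

For (ii), fix $\varepsilon\in(0,1)$ and put $s_0=1$. Since $\Pi$ has infinite mass near $0$, we can choose $0<s_i<s_{i-1}/2$ successively so that

$$\gamma\,\Pi\bigl((s_i,s_{i-1}/2)\bigr)\frac{s_{i-1}}{2\mu_1}\ge\log\frac{2^i}\varepsilon .$$

Start at time $\sigma_0$ with $[w_0,y_0]=I$. Suppose that at a stopping time the process is at $w_{i-1}$, where $y_{i-1}-w_{i-1}\ge s_{i-1}$. Before reaching $y_{i-1}$ it spends a time at least $s_{i-1}/(2\mu_1)$ in $(y_{i-1}-s_{i-1}/2,\,y_{i-1})$. So, with conditional probability at least $1-\varepsilon2^{-i}$, it makes a jump from this interval with size in $(s_i,s_{i-1}/2)$ before reaching $y_{i-1}$. The first such jump defines an interval $[w_i,y_i]\subset[w_{i-1},y_{i-1}]$, and the construction continues.

With probability at least $1-\varepsilon$, the first $N$ steps succeed. In that case $\Lambda_T\ge(N-1)/\mu_1$ on $[w_N,y_N)$ whenever $\sigma_1\le T$. This proves the last assertion.

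The first $N$ steps use only jumps larger than $s_N$. They therefore apply to the test process with $r=1$ and $\beta=\gamma_0\mathbf 1_{\{z>s_N\}}\Pi(\mathrm dz)$. Take $\varepsilon=\frac14$. Since $\mathbb E\sigma_1\le C$, we have $\mathbb P(\sigma_1>T)\le\frac14$ for $T\ge C$. The risk is then at least $(N-1)/(2\mu_1T)-L$, and $N$ is arbitrary. ∎

We now modify the estimator. For a probability measure $m$ on $I$, define the *penalized LTE* by

$$\hat f_T^{\,m}(x)=\frac1{T\mu(x)}\max_{k\ge0:\ 2^k\le T}\Bigl\{\Phi_T\bigl(A_x\cap\{D\le2^k\}\bigr)-10\cdot2^k\Bigr\}. \tag{11}$$

Given $m$, it requires no knowledge of $M$ or $L$. Its error is governed by the functions

$$\omega_{m,x}(u)=M\bigl(A_x\cap\{D>u\}\bigr),\qquad u>0 .$$

For a bounded nonincreasing function $\omega\ge0$, put

$$F_T(\omega)=\int_0^\infty\sqrt{\frac{\omega(u)}{Tu}}\;\mathbf 1_{\{u<T\omega(u)\}}\,\mathrm du .$$

We shall use four properties of this functional.

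- **(F1)** If $\omega\le\liminf_j\omega_j$, then $F_T(\omega)\le\liminf_jF_T(\omega_j)$. This follows from Fatou's lemma, since the integrand is nondecreasing and left continuous in the value $\omega(u)$.
- **(F2)** $F_T(b\omega)\le bF_T(\omega)$ for $b\ge1$, by the substitution $u=bv$.
- **(F3)** The set $\{u:u<T\omega(u)\}$ is an interval with endpoints $0$ and $u_T$, say, and $u_T/T\le F_T(\omega)$.
- **(F4)** $\sqrt T\,F_T(\omega)$ increases to $\int_0^\infty\sqrt{\omega(u)/u}\,\mathrm du$ as $T\to\infty$.

**Theorem 2.** *For every envelope $M$, every $m$, every process in $\mathcal P(M)$, and every $T\ge1$, there is a random variable $\Xi$ with $\mathbb E\,\Xi\le C$ such that, almost surely,*

$$|\hat f_T^{\,m}(x)-f(x)|\le\Xi\,\bigl\{T^{-1/2}+F_T(\omega_{m,x})\bigr\}\qquad\text{for all }x\in I .$$

*Proof.* We first control the fluctuations in each block $B_k$, $k<\infty$. Take the chains of Lemma 3 for $B=B_k$ and $u=2^k$. Let $d$ run through the numbers $2^l4^{-k}$, $l\ge0$, up to the first that exceeds $L_1$. For each chain and each $d$, form the ratio

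$$\frac{\sup\{|\Delta(S)|:S\text{ in the chain},\ q(S)\le d\}}{\sqrt{2^knd}+2^k}.$$

There are at most $C(k+1)\mathrm e^{2^k}$ ratios for a given $k$. By Lemma 2 with $p=2^{k+2}$, each has $L^p$ norm at most a constant $C_1$. Let $\zeta$ be the supremum of all the ratios over all $k$. For $t\ge\mathrm e$,

$$\mathbb P(\zeta>C_1t)\le C\sum_{k\ge0}(k+1)\mathrm e^{2^k}t^{-2^{k+2}}\le Ct^{-2}.$$

Hence $\mathbb E\zeta\le C$. For a member $S$ of a chain, the least available $d\ge q(S)$ satisfies $d\le2q(S)+4^{-k}$. It follows that, for all $x$ and $k$,

$$|\Delta(A_x\cap B_k)|\le C\zeta\Bigl\{\sqrt{2^knq(A_x\cap B_k)}+2^{-k/2}\sqrt n+2^k\Bigr\}. \tag{12}$$

Next we show that the penalty absorbs the counts whose mean is small. Let $k\ge1$ and $2^k\le T$. For each $j$ with $0\le j<k$, take the chains of Lemma 3 for $B=\{2^j<D\le2^k\}$ and $u=2^k$. In each chain, form the union $U$ of the members $S$ with $nq(S)\le2^k$. Then $q(U)\le2^k/n\le1$.

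Let $W_k$ be the maximum of $\Phi_T(U)$ over these at most $5k\mathrm e^{2^k}$ unions. Since $s_+\le(3/2)^s$ for all real $s$, Lemma 1(b) gives

$$\mathbb E(W_k-5\cdot2^k)_+\le\frac{15k}2\Bigl(\frac{\mathrm e^2}{(3/2)^5}\Bigr)^{2^k}.$$

As $\mathrm e^2<(3/2)^5$, the variable $\xi=\sum_k(W_k-5\cdot2^k)_+$ satisfies $\mathbb E\xi\le C$.

Now fix $x\in I$ and put

$$v(u)=\frac nT\,q\bigl(A_x\cap\{D>u\}\bigr),\qquad N_k=\Phi_T\bigl(A_x\cap\{D\le2^k\}\bigr).$$

By (6), $v\le C\omega_{m,x}$. Let $K$ be the least $k\ge0$ for which $Tv(2^k)\le2^k$ or $2^{k+1}>T$. Then $2^K\le T$. Since $v\le C$, in both cases

$$Tv(2^K)\le C2^K. \tag{13}$$

For $1\le k\le K$ we have $Tv(2^{k-1})>2^{k-1}$. The interval $(2^{k-2},2^{k-1})$ therefore contributes to $TF_T(v)$ at least $\frac12\sqrt{2^{k-1}Tv(2^{k-1})}$, which is at least $2^{k-2}$. Summing over $k$ and using (F1) and (F2), we obtain

$$2^K+\sum_{k=1}^K\sqrt{2^kTv(2^{k-1})}\le1+CTF_T(\omega_{m,x}). \tag{14}$$

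Suppose that $k>K$ and $2^k\le T$. Then $2^{K+1}\le T$, so $Tv(2^K)\le2^K$. Both pieces of $A_x\cap\{2^K<D\le2^k\}$ are thus contained in unions $U$ as above, and

$$N_k-N_K\le2W_k\le10\cdot2^k+2\xi .$$

For $k\le K$ we have $N_k\le N_K$. Hence the maximum in (11) satisfies

$$-10\cdot2^K\le T\mu(x)\hat f_T^{\,m}(x)-N_K\le2\xi. \tag{15}$$

Finally, since $q(A_x)=a\mu(x)f(x)$,

$$N_K-T\mu(x)f(x)=\sum_{k=0}^K\Delta(A_x\cap B_k)-\frac\eta n\,Tv(2^K)+(a\eta-T)\mu(x)f(x).$$

In (12) we use $nq(A_x\cap B_0)\le CT$, and $nq(A_x\cap B_k)\le Tv(2^{k-1})$ for $k\ge1$. Then (12)–(15) prove the assertion with

$$\Xi=C\bigl(1+\zeta+\xi+T^{-1/2}|a\eta-T|\bigr).$$

This variable does not depend on $x$, and $\mathbb E\,\Xi\le C$ by (7). ∎

For the converse we need the following lemma. Its proof chooses a level at random from $m$ and thins the jumps that cross that level.

**Lemma 5.** *Suppose that the total mass of $\bar\kappa(y,\cdot)$ is bounded in $y$. If $m$ is a probability measure on $I$ and $V$ is a Borel set with $m(V)\ge\frac12$, then*

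$$R_T^0(M)\ge c\inf_{x\in V}F_T(\omega_{m,x}).$$

*The constant $c$ does not depend on the bound for the total mass.*

*Proof.* Put $\delta_k(x)=M(A_x\cap B_k)$ for $0\le k\le\infty$. Define a function $\epsilon_x$ on $\mathcal I$, vanishing outside $A_x$, by

$$\epsilon_x=\frac12\min\Bigl\{1,\sqrt{\frac{2^k}{T\delta_k(x)}}\Bigr\}\quad\text{on }A_x\cap B_k .$$

The minimum is taken to be $1$ if $k=\infty$ or $\delta_k(x)=0$. Let

$$s(x)=2\int\epsilon_x\,\mathrm dM=\delta_\infty(x)+\sum_{k<\infty}\min\Bigl\{\delta_k(x),\sqrt{2^k\delta_k(x)/T}\Bigr\}.$$

We first compare $s=s(x)$ with $F=F_T(\omega_{m,x})$. Let $\sum'$ denote summation over the finite $k$ with $T\delta_k(x)>2^k$. Then

$$\omega_{m,x}(u)\le s+{\sum}'\delta_k(x)\mathbf 1_{\{u<2^k\}}.$$

The subadditivity of the square root and (F3) give

$$F\le2\sqrt{su_T/T}+2{\sum}'\sqrt{2^k\delta_k(x)/T}\le2\sqrt{sF}+2s .$$

Therefore

$$F_T(\omega_{m,x})\le8s(x). \tag{16}$$

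Let $\gamma\in(0,\gamma_0]$, to be chosen below. Consider the test processes with $r=1$ and kernels $\beta_*=\gamma\bar\kappa$ and $\beta_x=(1-\epsilon_x)\beta_*$. We mark the associated quantities with the same subscripts. Since $0\le\mathcal K_x\le\mathcal K_*$, the series defining $g_*$ and $g_x$ give

$$g_*(x)-g_x(x)\ge(\mathcal K_*-\mathcal K_x)1(x)\ge\frac{\gamma s(x)}{2\mu_1}.$$

Write $\nu=\mu f$. By Lemma 4, $\nu=g/a$ and $\nu(1)=1/a$, so

$$\frac{g_*(x)-g_x(x)}{a_*}=\nu_*(x)-\nu_x(x)-g_x(x)\{\nu_*(1)-\nu_x(1)\}\le3\mu_1\|f_*-f_x\|_I .$$

Together with (16), this yields

$$\|f_*-f_x\|_I\ge c\gamma F_T(\omega_{m,x}). \tag{17}$$

We now show that the thinning cannot be detected reliably. The likelihood ratio of one cycle under $\beta_x$ with respect to $\beta_*$ is

$$\ell_x=\exp\Bigl\{\int_0^{H_1}\!\!\int\epsilon_x(X_t,z)\,\beta_*(X_t,\mathrm dz)\,\mathrm dt\Bigr\}\prod_{t\le H_1:\,Z_t>0}\bigl(1-\epsilon_x(X_{t-},Z_t)\bigr).$$

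This is the change-of-intensity formula for marked point processes (Brémaud (1981, Chapter VIII)). It holds up to $t\wedge H_1$ because the intensities are bounded, and it extends to $H_1$ because $H_1$ is finite under both laws.

The product $\ell_x\ell_{x'}$ equals the corresponding likelihood ratio for the kernel $(1-\epsilon_x)(1-\epsilon_{x'})\beta_*$, multiplied by $\exp\int_0^{H_1}\psi(X_t)\,\mathrm dt$, where

$$\psi(y)=\int\epsilon_x(y,z)\epsilon_{x'}(y,z)\,\beta_*(y,\mathrm dz).$$

This kernel also defines a test process. Hence (10) gives

$$\mathbb E_*\ell_x\ell_{x'}\le\frac1{1-b}\le\mathrm e^{2b},\qquad b=\frac{2\gamma}{\mu_0}\int\epsilon_x\epsilon_{x'}\,\mathrm dM\le\frac14. \tag{18}$$

Put $d(x,x')=-\log m([x\wedge x',x\vee x'])$. A jump that crosses both $x$ and $x'$ has depth at most $d(x,x')$. When this number is finite, only $B_0$ and the blocks with $2^{k-1}<d(x,x')$ contribute to $b$. We have $T\int_{B_k}\epsilon_x^2\,\mathrm dM\le2^k/4$, and likewise for $x'$. The Cauchy–Schwarz inequality in each block gives

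$$T\int\epsilon_x\epsilon_{x'}\,\mathrm dM\le1+d(x,x'). \tag{19}$$

Let $\pi=m(\,\cdot\mid V)$, so that $\pi\le2m$. For fixed $x$, the points $x'$ on either side of $x$ with $d(x,x')>t$ have $m$-measure at most $\mathrm e^{-t}$. Hence

$$(\pi\otimes\pi)(d>t)\le4\mathrm e^{-t}.$$

Let $P_*$ and $P_x$ be the laws in the cycle experiment, and let $\bar P=\int P_x\,\pi(\mathrm dx)$. By (18), (19), and $n\le CT$,

$$\int\Bigl(\frac{\mathrm d\bar P}{\mathrm dP_*}\Bigr)^2\mathrm dP_*=\iint(\mathbb E_*\ell_x\ell_{x'})^n\,\pi(\mathrm dx)\pi(\mathrm dx')\le\iint\mathrm e^{C\gamma(1+d)}\,\mathrm d\pi\,\mathrm d\pi .$$

We choose $\gamma$, depending only on $\mu_0$, $\mu_1$, and $L$, so that the last integral is at most $2$. The total variation distance between $\bar P$ and $P_*$ is then at most $\frac12$.

Let $2\varrho=\inf_{x\in V}\|f_x-f_*\|_I$. For an estimator $\hat f$, let $E=\{\|\hat f-f_*\|_I\ge\varrho\}$. Then $P_*(E)+\bar P(E^c)\ge\frac12$. On $E^c$ we have $\|\hat f-f_x\|_I\ge\varrho$ for all $x\in V$. The maximal risk in the cycle experiment is thus at least $\varrho/4$, and (17) completes the proof. ∎

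Theorem 2 involves the largest value of $F_T(\omega_{m,x})$ over $I$, whereas Lemma 5 involves its typical value under $m$. The main theorem shows that the two bounds agree for a suitable $m$. Define

$$\Gamma_T(M)=\inf_m\ \sup_{x\in I}F_T(\omega_{m,x}),$$

where the infimum is over all probability measures on $I$.

**Theorem 3.** *For every envelope $M$ and every $T\ge1$,*

$$c\,\bigl\{T^{-1/2}+\Gamma_T(M)\bigr\}\le R_T^0(M)\le R_T(M)\le C\,\bigl\{T^{-1/2}+\Gamma_T(M)\bigr\},$$

*where $c$ and $C$ depend only on $\mu_0$, $\mu_1$, and $L$. The upper bound is attained by the estimator* (11) *for a suitable $m$.*

*Proof.* The upper bound follows from Theorem 2, with an $m$ that comes within $T^{-1/2}$ of the infimum.

For the term $T^{-1/2}$ in the lower bound, take the test processes with $\beta=0$ and with rates $1$ and $r=1+(n+2)^{-1/2}$. The cycle experiment consists of $n+2$ exponential variables. The Kullback–Leibler divergence is $(n+2)(r-1-\log r)\le\frac12$, so the total variation distance is at most $\frac12$. The values

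$$\mu(1)f(1)=\Bigl(\int_0^1\frac{\mathrm dy}{\mu(y)}+\frac1r\Bigr)^{-1}$$

for the two rates differ by at least $cT^{-1/2}$. The testing argument at the end of Lemma 5 gives $R_T^0(M)\ge cT^{-1/2}$.

It remains to prove that $\Gamma_T(M)\le CR_T^0(M)$. Let $M_j$ be the restriction of $M$ to

$$E_j=\{(y,z)\in\mathcal I:\bar\kappa(y,[z,y))\le j\}.$$

Its kernel has total mass at most $j$. For $h>0$, the set $\mathcal I\cap\{z\ge h\}$ is covered by finitely many sets $A_x$ and so has finite $M$-measure. Hence the increasing sets $E_j$ exhaust $\mathcal I$ up to an $M$-null set. Write $\omega^j_{m,x}$ for the functions defined with $M_j$, and let $I_j=\{i2^{-j}:0\le i\le2^j\}$.

For probability measures $m$ on $I_j$,

$$\omega^j_{m,x}(u)=\sum_{U\subset I_j}M_j\bigl(A_x\cap\{[w,y]\cap I_j=U\}\bigr)\,\mathbf 1_{\{m(U)<\mathrm e^{-u}\}} .$$

Along a convergent sequence of such measures, this expression eventually equals its value at the limit, for each $u$ outside a finite set. The integrand of $F_T$ is at most $\sqrt{L/(Tu)}\,\mathbf 1_{\{u<TL\}}$. By dominated convergence, $m\mapsto F_T(\omega^j_{m,x})$ is continuous.

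Assign to $m$ the set of probability measures carried by the maximizers of $x\mapsto F_T(\omega^j_{m,x})$ over $I_j$. This correspondence maps a finite-dimensional simplex to its nonempty convex subsets and has a closed graph. By Kakutani's theorem it has a fixed point $m_j$. Apply Lemma 5 to $M_j$ and $m_j$, with $V$ the support of $m_j$. We obtain

$$\max_{x\in I_j}F_T(\omega^j_{m_j,x})\le CR_T^0(M_j)\le CR_T^0(M). \tag{20}$$

Pass to a subsequence along which $m_j$ converges weakly to a probability measure $m$ on $I$. Fix $x\in I$ and let $x_j=2^{-j}\lceil2^jx\rceil$, so that $x_j\downarrow x$. Consider a jump in $A_x\cap\bigcup_jE_j$ with $m([w,y])<\mathrm e^{-u}$. For all large $j$ it lies in $A_{x_j}\cap E_j$. It also satisfies $m_j([w,y])<\mathrm e^{-u}$ for all large $j$, because $[w,y]$ is closed. Fatou's lemma gives

$$\omega_{m,x}(u)\le\liminf_j\omega^j_{m_j,x_j}(u). \tag{21}$$

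By (F1) and (20), $F_T(\omega_{m,x})\le CR_T^0(M)$ for every $x\in I$. ∎

Theorem 3 gives exact criteria for consistency and for the parametric rate.

**Corollary 1.** *Let $M$ be an envelope.*

(i) *$R_T(M)\to0$ as $T\to\infty$ if and only if*

$$\lim_{h\downarrow0}\ \sup_{x\in I}M(A_x\cap\{z<h\})=0 .$$

(ii) *$R_T(M)=O(T^{-1/2})$ if and only if there is a probability measure $m$ on $I$ such that*

$$\sup_{x\in I}\int_0^\infty\sqrt{\frac{\omega_{m,x}(u)}u}\,\mathrm du<\infty .$$

*Proof.* (i) Suppose that the limit is $0$, and take $m$ to be Lebesgue measure. Then $\bar\omega=\sup_x\omega_{m,x}$ is bounded and tends to $0$ at infinity. By dominated convergence,

$$\Gamma_T(M)\le F_T(\bar\omega)=\int_0^L\sqrt{\bar\omega(Tv)/v}\;\mathbf 1_{\{v<\bar\omega(Tv)\}}\,\mathrm dv\to0 .$$

If the limit is not $0$, there are $\delta>0$, $x_j\to x$, and $h_j\to0$ such that $M(A_{x_j}\cap\{z<h_j\})\ge2\delta$. We have $M(A_x\cap\{z<h_j\})\to0$ and $M(\{y=x\})=0$. Hence, for large $j$, the jumps in $A_{x_j}$ with

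$$[w,y]\subset[x_j-h_j,x_j+h_j]\setminus\{x\}$$

have $M$-measure at least $\delta$. For any $m$, the $m$-measure of the set on the right tends to $0$. Given $T$, it follows that $\omega_{m,x_j}\ge\delta$ on $(0,T\delta)$ for large $j$. Thus $\Gamma_T(M)\ge2\delta$ for every $T$.

(ii) Sufficiency follows from (F4). For necessity, Theorem 3 provides measures $m_j$ and a finite $b$ such that $\sqrt j\,F_j(\omega_{m_j,x})\le b$ for all $x$ and $j$. By (F4), $\sqrt T\,F_T(\omega_{m_j,x})\le b$ whenever $j\ge T$. Let $m$ be a weak limit point of $(m_j)$. The argument for (21) and (F1) give $\sqrt T\,F_T(\omega_{m,x})\le b$. Now let $T\to\infty$. ∎

The choice of $m$ can matter. For instance, if $M$ is carried by $A_{x_0}$, then the point mass at $x_0$ gives $\Gamma_T(M)=0$, however small the jumps are. For state-independent envelopes, Lebesgue measure is always optimal up to constants. Put

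$$\omega_\Pi(u)=\int_{(0,\mathrm e^{-u})}z\,\Pi(\mathrm dz).$$

**Corollary 2.** *Let $\hat f_T$ be the estimator* (11) *with $m$ equal to Lebesgue measure. For every measure $\Pi$ on $(0,1)$ with $\int z\,\Pi(\mathrm dz)\le L$ and every $T\ge1$,*

$$\sup_{\mathcal P(M_\Pi)}\mathbb E\|\hat f_T-f\|_I\asymp R_T(M_\Pi)\asymp R_T^0(M_\Pi)\asymp T^{-1/2}+F_T(\omega_\Pi).$$

*In particular, the minimax risk is $O(T^{-1/2})$ if and only if* (1) *holds.*

*Proof.* For Lebesgue measure,

$$\omega_{m,x}(u)=\int_{(0,\mathrm e^{-u})}\min\{z,\,1-z,\,x,\,1-x\}\,\Pi(\mathrm dz)\le\omega_\Pi(u).$$

Theorem 2 therefore gives the upper bound.

For $x\in V=[\frac14,\frac34]$ and $u\ge1$, the same formula gives $\omega_\Pi(u)\le2\omega_{m,x}(u)$. By (F2),

$$F_T(\omega_\Pi)\le2\sqrt{L/T}+2\inf_{x\in V}F_T(\omega_{m,x}).$$

If $\Pi$ is finite, Lemma 5 and the bound $R_T^0\ge cT^{-1/2}$ give $F_T(\omega_\Pi)\le CR_T^0(M_\Pi)$. For general $\Pi$, apply this to the restriction of $\Pi$ to $(1/j,1)$ and use (F1). The last assertion follows from (F4) and the substitution $h=\mathrm e^{-u}$. ∎

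We close with three examples of Corollary 2. In the first two, the constants may also depend on the exponent.

**Example 1.** Let $\Pi(\mathrm dz)=(1-\alpha)z^{-1-\alpha}\,\mathrm dz$ with $0<\alpha<1$. Then $\omega_\Pi(u)=\mathrm e^{-(1-\alpha)u}$. The penalized LTE has maximal risk of order $T^{-1/2}$, whereas that of the LTE is infinite for all large $T$.

**Example 2.** Let $\Pi(\mathrm dz)=pz^{-2}(\log(1/z))^{-1-p}\,\mathrm dz$ on $(0,1/\mathrm e)$, with $p>0$. Then $\omega_\Pi(u)=(u\vee1)^{-p}$ and $u_T=T^{1/(1+p)}$. For $T\ge2$,

$$R_T(M_\Pi)\asymp\begin{cases}T^{-p/(1+p)},&0<p<1,\\ T^{-1/2}\log T,&p=1,\\ T^{-1/2},&p>1.\end{cases}$$

Thus every exponent in $(0,\frac12]$ occurs as a uniform minimax exponent, although the error of the LTE at each fixed level is always $O(T^{-1/2})$.

**Example 3.** Let $\Pi$ have mass $b\ge\mathrm e$ at the point $1/b$. The jumps inside $I$ then have size $1/b$ and an unknown intensity bounded by $b$. Here $\omega_\Pi(u)=\mathbf 1_{\{u<\log b\}}$, and

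$$R_T(M_\Pi)\asymp\min\Bigl\{1,\sqrt{\frac{\log b}T}\Bigr\}$$

uniformly in $b$ and $T$. If $b=b_T$ varies with $T$, the minimax risk tends to $0$ if and only if $\log b_T=o(T)$.

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36,** 1726–1757.

Barlow, M. T. (1988). Necessary and sufficient conditions for the continuity of local time of Lévy processes. *Ann. Prob.* **16,** 1389–1427.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

Bednorz, W. (2015). The majorizing measure approach to sample boundedness. *Colloq. Math.* **139,** 205–227.

Borovkov, K. and Last, G. (2008). On level crossings for a general class of piecewise-deterministic Markov processes. *Adv. Appl. Prob.* **40,** 815–834.

Borst, S., Dadush, D., Olver, N. and Sinha, M. (2020). Majorizing measures for the optimizer. arXiv:2012.13306.

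Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics.* Springer, New York.

Cohen, D. and Kontorovich, A. (2022). Local Glivenko–Cantelli. arXiv:2209.04054.

Cohen, D., Kontorovich, A. and Weiss, R. (2024). The empirical mean is minimax optimal for local Glivenko–Cantelli. arXiv:2410.02835.

Dexheimer, N., Strauch, C. and Trottner, L. (2020). Mixing it up: a general framework for Markovian statistics. arXiv:2011.00308.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. In *École d'Été de Probabilités de Saint-Flour IV* (Lecture Notes Math. **480**), Springer, Berlin, pp. 1–96.

Fitzsimmons, P. J. and Pitman, J. (1999). Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stoch. Process. Appl.* **79,** 117–134.

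Fujii, T. (2013). Nonparametric estimation for a class of piecewise-deterministic Markov processes. *J. Appl. Prob.* **50,** 931–942.

Fujii, T. and Nishiyama, Y. (2012). Some problems in nonparametric inference for the stress release process related to the local time. *Ann. Inst. Statist. Math.* **64,** 991–1007.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Lecture Notes Statist. **169**). Springer, New York.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159,** 99–149.

Van der Vaart, A. W. and van Zanten, J. H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions. *Ann. Prob.* **33,** 1422–1451.
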